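# The Exact n-Vertex Integrality Gap of the 2-Edge Connected Subgraph Problem on Triangle-Decomposable Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The 2-edge connected subgraph problem (2EC) asks for a cheapest 2-edge connected spanning multi-subgraph of a complete graph with nonnegative edge costs. Let $\alpha 2EC_n$ be the integrality gap of its linear programming relaxation on $n$ vertices. Alexander, Boyd and Elliott-Magwood computed this gap for $n\le 10$, found that over half-integer extreme points it stays at $\frac76$ for $9\le n\le14$, and conjectured that its supremum is $\frac65$. All of these values are attained at half-triangle solutions, in which the half-edges form vertex-disjoint triangles.

We show that half-triangle solutions fail to be the worst case at $n=15$ and at infinitely many larger $n$. For $n=7b+1$ we construct an instance with ratio $\frac{12b-4}{10b-3}$. For $b\ge2$ this exceeds the ratio of every $n$-vertex instance optimized at a half-triangle solution. The new instances are best possible among those optimized at half-integer solutions whose half-edges can be partitioned into triangles. For this class, and for half-triangle solutions, we determine the exact gap for every $n\ge10$. With no restriction on the solutions, we also prove that $\alpha 2EC_{2n-1}>\alpha 2EC_n$ for $n\ge6$, so no finite instance attains the integrality gap of 2EC.

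## 1 Introduction

Let $K_n=(V,E)$ be the complete graph on $n$ vertices, with costs $c\in\mathbf R^E$, $c\ge0$. In the *2-edge connected subgraph problem* (2EC) we buy copies of edges, as cheaply as possible, so that all vertices stay connected when any one copy fails. Write $\delta(S)$ for the set of edges with exactly one end in $S$, and $x(F)$ for $\sum_{e\in F}x_e$. The solutions of 2EC are the integer points of the linear program $2EC^{LP}$:

$$\text{minimize } cx\quad\text{subject to}\quad x(\delta(S))\ge2\ \text{ for all }\emptyset\subset S\subset V,\qquad x\ge0 .$$

The feasible points with $x(\delta(v))=2$ for all $v\in V$ form the *SEP polytope*, familiar from the Travelling Salesman Problem.

The *ratio* of a cost function with positive optimum is $opt(2EC)/opt(2EC^{LP})$. We denote the largest ratio on $n$ vertices by $\alpha2EC_n$. The *integrality gap* is $\alpha2EC=\sup_n\alpha2EC_n$. Alexander, Boyd and Elliott-Magwood [1] gave a family of instances with ratios

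$$R(k)=\frac{6k+1}{5k+1},\qquad k=1,2,\dots,$$

and proposed the following.

**Conjecture 1** ([1]) *$\alpha2EC=\frac65$.*

Karlin, Klein and Oveis Gharan [8] proved an upper bound slightly below $\frac32$. More is known for costs optimized at a *half-integer solution*, meaning a point of the SEP polytope whose support consists of *1-edges* ($x_e=1$) and *half-edges* ($x_e=\frac12$). Here Carr and Ravi [6] proved the bound $\frac43$ (see also [3]). Haddadan and Newman [7] obtained $\frac97$ for half-integer square points. Boyd and Legault [4] obtained $\frac65$ for *half-triangle solutions*, whose half-edges form vertex-disjoint triangles.

For individual values of $n$, the information available comes from the computations in [1]. They give $\alpha2EC_8=\frac87$ and $\alpha2EC_9=\alpha2EC_{10}=\frac76$. They also show that the largest ratio over half-integer extreme points is still $\frac76$ for $11\le n\le14$. At $n=16$ the family above gives $\frac{13}{11}$. As observed in [4], half-triangle solutions account for all of these values, and so they appear to be the worst case. For the metric Travelling Salesman Problem, similar computations led Benoit and Boyd [2] to a conjectured formula for every $n$. No such formula is given in [1].

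In this paper we find a formula, and prove it exact for a class that contains the half-triangle solutions. Call a half-integer solution *triangle-decomposable* if its half-edges can be partitioned into triangles. The triangles may share vertices. We use $R(w)=\frac{6w+1}{5w+1}$ for all real $w\ge0$, and for an integer $s$ we put

$$h(s)=\lfloor s/7\rfloor,\qquad g(s)=\begin{cases}h(s)+\frac12&\text{if }s\equiv6\pmod 7,\\ h(s)&\text{otherwise.}\end{cases}$$

**Theorem 2**

(a) *For every $n\ge9$, some cost function on $K_n$ is optimized at a half-triangle solution and has ratio at least $R(h(n-2))$.*

(b) *For every $n=7b+1$ with $b\ge1$, some cost function on $K_n$ is optimized at a triangle-decomposable extreme point of the SEP polytope and has ratio at least*
$$R(g(n-2))=\frac{12b-4}{10b-3}.$$

Part (a) recovers the ratios of [1], and is included to fix the number of vertices. Part (b) is new.

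For $n=15$ the instance of part (b) is easy to describe. Take two 8-cycles, each with costs $7,3,3,7,7,3,3,7$ in this order, starting from a vertex that the two cycles share. Join the two vertices opposite the shared vertex by an edge of cost 4, and use shortest-path costs for the other pairs. The two optima are $80$ and $68$, so $\alpha2EC_{15}\ge\frac{20}{17}>\frac76$.

Neither part of Theorem 2 can be improved within its class.

**Theorem 3** *Let $n\ge10$ and let $x$ be a triangle-decomposable solution on $n$ vertices. Then $R(g(n-2))\,x$ dominates a convex combination of 2-edge connected spanning multi-subgraphs. If $x$ is a half-triangle solution, then so does $R(h(n-2))\,x$.*

Our last theorem holds without any restriction on the solutions. It bounds how long $\alpha2EC_n$ can stall, and shows that no computation at a fixed $n$ can return $\alpha2EC$.

**Theorem 4** *For every $n\ge6$ we have $\alpha2EC_{2n-1}>\alpha2EC_n$.*

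The proof of Theorem 3 builds on Boyd and Legault [4]. We use their lemma on cubic graphs, their patterns for expanding triangles, and their idea of gluing convex combinations across 2-edge cuts. They glue with the fixed probabilities $\frac15$ and $\frac45$. We let the probabilities depend on the size of the piece being glued, and we allow triangles to touch. We do not settle Conjecture 1.

Section 2 proves Theorems 2 and 4, and Section 3 proves Theorem 3. Section 4 collects the resulting values.

## 2 Constructing the Examples

An instance can be specified on any connected graph, since giving the missing edges their shortest-path costs changes neither optimum. Contracting an edge of cost zero also changes neither optimum. In particular, $\alpha2EC_n$ is nondecreasing in $n$.

A *network* is a graph with two designated vertices, its *terminals*. To *close* a network is to identify its terminals. A cut is *separating* if it separates the terminals. For $i\in\{0,1,2\}$, a nonnegative edge vector has *type $i$* if

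- every non-separating cut has value at least 2, and
- every separating cut has value at least $i$.

We identify integer vectors with spanning multi-subgraphs. Thus a multi-subgraph has type $i$ exactly when adding $2-i$ edges between the terminals makes it 2-edge connected. A vector of type $i$ also has every smaller type. A vector has type 0 exactly when it is feasible for $2EC^{LP}$ on the closed network.

Replacing an edge of value 1 by a network carrying a vector of type 1 preserves types and feasibility. Indeed, a cut that splits the old vertices does not lose value, and any other cut is a non-separating cut of the inserted network.

**Lemma 5** *Let $N$ be a series composition of networks, called its parts, each having distinct terminals. Let $z$ be a nonnegative vector on $N$.*

(a) *If $z$ has type $i\in\{1,2\}$ on every part, then it has type $i$ on $N$. If it has type 0 on one part and type 2 on the others, then it has type 0 on $N$.*

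(b) *If $z$ has type 2 on $N$, then it has type 2 on every part. If $z$ is integer and has type 0 on $N$, then either it has type 1 on every part, or it has type 0 on one part and type 2 on the others.*

**Proof** For (a), a cut that induces a non-separating cut in some part has value at least 2. Any other cut separates the terminals of at least one part. If it is non-separating in $N$, it separates the terminals of at least two parts. The required bounds follow.

For (b), each cut of a part extends to a cut of $N$ with the same edges, and non-separating cuts stay non-separating. This gives the first statement, and shows that a vector of type 0 on $N$ has type 0 on each part. Separating cuts of two different parts together form a non-separating cut of $N$. So if one part has a separating cut of value 0, every other part has type 2. Otherwise, by integrality, every part has type 1. □

We now define two kinds of networks recursively. Each comes with a vector $x$ taking the values $\frac12$ and 1. The *size* of the network is the sum of these values.

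- A *strand* is a series composition, in any order, of some 1-edges and some beads. We write $\ell$ for the number of its parts that are 1-edges. The strand with no parts is a single vertex.
- A *bead* is built from a 3-edge connected cubic multigraph $K$, its *frame*, with a special edge $e_0$. Each vertex $v$ of $K$ becomes a triangle of half-edges, with one *corner* $(v,e)$ for each edge $e$ at $v$. For each $e=vv'\ne e_0$, the corners $(v,e)$ and $(v',e)$ are identified with the terminals of a strand $N_e$. The two corners of $e_0$ are the terminals of the bead.

If $K$ has $2j$ vertices, the size of the bead is $3j$ plus the sizes of its $3j-1$ strands. For $j=1$ the frame consists of three parallel edges, and we speak of a *theta bead*. For $j\ge2$ the frame is simple, and for $j=2$ it is $K_4$. Every vertex of a closed strand of positive size has $x$-degree 2, so the size equals the number of vertices.

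Our examples use theta beads only. The theta bead whose strands are single edges is the well-known six-vertex prism point of the SEP polytope with one 1-edge deleted, so its vector has type 1. By substitution and Lemma 5(a), $x$ has type 1 on every strand built from theta beads. Hence the closed strands below give points of the SEP polytope.

Say that a network with costs has *LP value* $\lambda$ if $cx=\lambda$ and every vector of type 0 costs at least $\lambda$. A strand has *profile* $(\lambda,\tau)$ if it has LP value $\lambda$, every multi-subgraph of type 0 costs at least $\tau$, and every multi-subgraph of type 2 costs at least $\tau+1$.

**Lemma 6** *Let $B$ be a theta bead whose six triangle sides cost 1 each, and whose strands $N_1,N_2$ have profiles $(\lambda_1,\tau_1)$ and $(\lambda_2,\tau_2)$. Then $B$ has LP value $\lambda_1+\lambda_2+3$. Its multi-subgraphs of type 0 cost at least $\tau_1+\tau_2+3$, and those of type 1 cost at least $\tau_1+\tau_2+4$.*

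**Proof** Let $z$ have type 0. Consider the cuts around $N_1$, around $N_2$, and around the set of non-terminals. They are non-separating, they consist of triangle sides, and each side lies in exactly two of them. So $z$ costs at least 3 on the triangles. It also has type 0 on $N_1$ and on $N_2$. This proves the first two claims.

Now let $z$ be integer and of type 1. If every corner meets a triangle side used by $z$, then each triangle contributes at least two edges, and we are done. Otherwise some corner meets no such side. It is not a terminal of $B$, so it is a terminal of some $N_i$. Then $N_i$ is attached to the rest only through its other terminal. Hence $z$ has type 2 on $N_i$, which supplies the extra unit of cost. □

**Proof of Theorem 2** (a) Let $P_0$ be the strand consisting of two 1-edges of cost $\frac12$. It has profile $(1,1)$. For $k\ge1$, let $B_k$ be the theta bead with strands $P_0$ and $P_{k-1}$ and triangle sides of cost 1. Let $P_k$ consist of a 1-edge of cost $\frac12$, the bead $B_k$, and another 1-edge of cost $\frac12$. The size of $P_k$ is $7k+2$.

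We claim that $P_k$ has profile $(5k+1,6k+1)$. By induction and Lemma 6, $B_k$ has LP value $5k$, and its multi-subgraphs of types 0 and 1 cost at least $6k-1$ and $6k$. The two outer edges of $P_k$ form a non-separating cut, so $P_k$ has LP value $5k+1$. By Lemma 5(b), a multi-subgraph of type 0 either pays at least $6k$ on $B_k$ and 1 on the outer edges, or pays at least $6k-1$ and 2. A multi-subgraph of type 2 pays at least $6k$ and 2. This proves the claim.

Take $k=h(n-2)$, append $n-7k-2$ further 1-edges of cost zero to $P_k$, and close the strand. The triangles are vertex-disjoint, $x$ is optimal, and the ratio is at least $R(k)$.

(b) Put
$$\theta=\frac1{4b-2},\qquad T=4b\theta=1+2\theta .$$
Close the strand formed by $b$ consecutive copies of $B_1$ and one 1-edge $f$. The result has $7b+1$ vertices. Give $f$ the cost $2b\theta$. In each bead, raise the cost of the four triangle sides at its terminals from 1 to $1+\theta$. Then
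$$cx=b(5+2\theta)+2b\theta=5b+T.$$

For each bead and each of its terminals, the two sides of that bead at that terminal form a cut together with $f$. The costs just added, including that of $f$, are $\theta$ times the sum of the incidence vectors of these $2b$ cuts. So every feasible vector costs at least $5b+4b\theta$, and $x$ is optimal.

The two triangle sides at any corner form a tight cut together with one 1-edge. Once the zero entries and the 1-edges are fixed, these cuts force the sides at each corner to sum to 1, and hence force every side to be $\frac12$. Thus $x$ is an extreme point.

A multi-subgraph of a bead has at least two edges at the terminals if it has type 0, and at least four if it has type 2. By Lemma 6, types 0, 1 and 2 therefore cost at least $5+2\theta$, $6+2\theta$ and $6+4\theta$ respectively. Lemma 5(b) leaves three possibilities for a solution of 2EC.

- All parts have type 1. The cost is at least $b(6+2\theta)+2b\theta=6b+T$.
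- All beads have type 2. The cost is at least $b(6+4\theta)=6b+T$.
- One bead has type 0, the others have type 2, and $f$ is used at least twice. The cost is at least
$$5+2\theta+(b-1)(6+4\theta)+4b\theta=6b+2T-1-2\theta=6b+T.$$

Since $b/T=b-\frac12=g(n-2)$, the ratio is at least $(6b+T)/(5b+T)=R(g(n-2))$. □

Repeating a gadget, as above and in [1], also works when the gadget is an arbitrary instance with a 1-edge removed. We need the result of Boyd and Pulleyblank [5] that every extreme point of the SEP polytope has an edge of value 1.

**Proof of Theorem 4** By [1], $\alpha2EC_n>1$ exactly when $n\ge6$. By monotonicity we may replace $n$ by the least index with the same gap, so assume $\alpha2EC_{n-1}<\alpha2EC_n$.

By [1, Section 2], $\alpha2EC_n$ is attained by a metric cost function $c$ for which an extreme point $x$ of the SEP polytope is optimal. Write $I>L$ for the integer and LP optima, and choose an edge $e$ with $x_e=1$. Then $c_e>0$, since otherwise contracting $e$ would give the same ratio on $n-1$ vertices.

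View $K_n-e$ as a network whose terminals are the ends of $e$. On it, $x$ has type 1 and costs $L-c_e$. A multi-subgraph of type $i$ costs at least $I-(2-i)c_e$. Put two copies of this network and one edge of cost $c_e$ in series, and close the result. This gives an instance on $2n-1$ vertices.

By Lemma 5(a), its LP optimum is at most $2L-c_e$. The possibilities in Lemma 5(b) cost at least
$$2(I-c_e)+c_e,\qquad 2I,\qquad (I-2c_e)+I+2c_e,$$
so its integer optimum is at least $2I-c_e$. Its ratio is therefore at least $(2I-c_e)/(2L-c_e)>I/L$. □

## 3 Bounding the Integrality Gap

We first show that strands describe all triangle-decomposable solutions. If $x$ is obtained by closing a strand, we call that strand the *root*. The strands inside its beads, at any depth, are *inner*.

The root is not unique. Let $N_e$ be one of the strands of a bead $B$, where $B$ is a part of the root. Form a bead $B'$ with the same frame, taking $e$ as the special edge and putting the rest of the closed root on $e_0$. Then $N_e$ followed by $B'$ is another root for $x$. We call this *rerooting at $N_e$*.

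**Lemma 7** *Every triangle-decomposable solution $x$ on $n\ge10$ vertices is a closed strand. The root can be chosen so that all inner strands have size at most $n-7$.*

**Proof** If $x$ has no half-edges, it is a cycle and there is nothing to prove. Otherwise fix a partition of the half-edges into triangles. Form a cubic multigraph $\Gamma$ whose vertices are these triangles. Its edges are the maximal paths of 1-edges, together with the vertices shared by two triangles, which we regard as paths of length zero. Thus each edge of $\Gamma$ carries a strand. The graph $\Gamma$ is connected. It has no bridge, because a bridge would give a cut of $x$-value 1.

Suppose that $\Gamma$ has a 2-edge cut $\delta(U)$, and choose $U$ minimal. The two edges have distinct ends on each side, since $\Gamma$ is cubic and bridgeless. Join their ends in $U$ by a new edge $e_0$, and let $K=\Gamma[U]+e_0$.

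Every cut of $K$ has a side $A\subset U$ containing at most one end of $e_0$. For this side $|\delta_K(A)|=|\delta_\Gamma(A)|\ge3$, by minimality. So $U$ defines a bead with frame $K$. This bead and the strands on $\delta(U)$ form one strand. Replace $U$ and $\delta(U)$ by a single edge carrying that strand. The new graph is again cubic and 2-edge connected.

Repeat this until $\Gamma$ is 3-edge connected, and then take any edge as $e_0$. The resulting bead and the strand on $e_0$ form a root.

Now choose the root to minimize the largest size $m$ of an inner strand. Suppose that $m\ge n-6$, so that $m\ge4$. A largest inner strand belongs directly to a bead of the root, and we reroot at it. The new bead has size $n-m\le6$, so its strands have size at most 3. All other inner strands now have size at most $m-3$. This contradicts the choice of the root. □

We will use the following result.

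**Theorem 8** (Boyd and Legault [4, Lemma 2.2]) *In every 3-edge connected cubic graph with at least four vertices, the vector with all entries $\frac45$ is a convex combination of 2-edge connected spanning subgraphs without repeated edges.*

It is convenient to describe convex combinations as random choices. Fix a real number $W\ge1$ and put $\eta=1/(5W+1)$, so that $R(W)=1+W\eta$. For $0\le p\le Z\le5W+1$, a *$(Z,p)$-plan* for a strand or bead is a random multi-subgraph $H$ together with a random *label* $i\in\{0,1,2\}$, such that

- $H$ always has type $i$;
- the label is 0 with probability $p\eta$, and 2 with probability $(Z-p)\eta$;
- the expected number of copies of each edge $e$ is at most $R(W)x_e$.

Changing some labels from 2 to 0 turns a $(Z,p)$-plan into a $(Z,p')$-plan for any $p\le p'\le Z$. A single 1-edge has a $(W+2u,u)$-plan for each $u\in\{0,\frac12,1\}$: use $i$ copies when the label is $i$. If the root has any plan at all, then $R(W)x$ dominates a convex combination of solutions of 2EC.

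**Lemma 9** *Let $0\le Z\le5W+1$. If the parts of a strand have $(Z,p_i)$-plans and $\sum_i p_i\le Z$, then the strand has a $(Z,\sum_i p_i)$-plan.*

**Proof** With probability $p_i\eta$, label part $i$ and the strand 0, and label all other parts 2. With probability $(Z-\sum_ip_i)\eta$, label everything 2. Otherwise label everything 1. Part $i$ then has the label distribution of its plan. Sample its multi-subgraph conditionally on its label, and apply Lemma 5(a). The strand with no parts has every type, so it is covered too. □

The next lemma does the same for beads. When a strand has type 2, one of the two triangles at its ends can drop an edge. The quantity $a_e$ below measures how often this saving is available at $e$.

**Lemma 10** *Let $B$ be a bead whose frame $K$ has $2j$ vertices. For each edge $e$ of $K$, let $u_e\ge0$, $Z_e=W+2u_e$ and $0\le p_e\le Z_e$. Suppose that $N_e$ has a $(Z_e,p_e)$-plan for each $e\ne e_0$. Put*
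$$a_{e_0}=p_{e_0},\qquad a_e=Z_e-p_e\ \ (e\ne e_0),\qquad \Delta=\sum_{e\in E(K)}\max\{0,\,W+u_e-a_e\}.$$
*Assume that $a_e\ge2u_e$ for all $e$, and that one of the following holds:*

1. *$j=1$, $\ \sum u_e\le\frac32$, and $\sum a_e\ge2W+1$;*
2. *$j=2$, all $u_e\le\frac12$, $\ \Delta\le W$, and $\sum a_e\ge4W+2$;*
3. *$j\ge2$, all $u_e=0$, and $\Delta\le W-1$.*

*Then $B$ has a $(Z_{e_0},p_{e_0})$-plan.*

**Proof** *Step 1: distributing the savings.* We find a number $y_{ve}$ for each corner $(v,e)$ such that

$$y_{ve}\ge u_e,\qquad \sum_{e\ni v}y_{ve}=W+\tfrac12,\qquad y_{ve}+y_{v'e}\le a_e\ \text{ for }e=vv'.\tag{1}$$

In case 1, give both corners of $e$ the same value in $[u_e,a_e/2]$. The hypotheses allow the three values to sum to $W+\frac12$.

In cases 2 and 3, subtract $u_e$ from each $y_{ve}$. This leaves a transportation problem with supply $a_e-2u_e\ge0$ at each edge and demand $W+\frac12-\sum_{e\ni v}u_e\ge0$ at each vertex. By the max-flow min-cut theorem, it is solvable if every nonempty $X\subseteq V(K)$ satisfies

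$$\sum_{e\in E(K[X])}a_e+\sum_{e\in\delta(X)}(a_e-u_e)\ \ge\ \left(W+\tfrac12\right)|X|.\tag{2}$$

If $X\ne V(K)$, then at least $(3|X|+3)/2$ edges meet $X$. As $\Delta\le W$, the left side of (2) is at least $W(3|X|+1)/2$, which suffices because $W\ge1$. If $X=V(K)$, then (2) is a hypothesis in case 2. In case 3 it follows from
$$\sum a_e\ge3jW-\Delta\ge(3j-1)W+1\ge(2W+1)j .$$

*Step 2: choosing a subgraph of the frame.* There is a random set $F\subseteq E(K)$ such that $K-F$ is always 2-edge connected and each $e$ lies in $F$ with probability $Z_e\eta$.

In case 1 we have $\sum Z_e\le3W+3\le5W+1$, so we can let $F$ contain at most one edge. In case 2 we have $Z_e\eta\le\frac13$, and we start from a uniformly random perfect matching of $K_4$. In case 3 we have $Z_e\eta\le\frac15$, and we start from the complement of a random subgraph given by Theorem 8. In the last two cases, we discard edges from this set at random to obtain the exact probabilities.

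Since $K$ is cubic, each vertex meets at most one edge of $F$.

*Step 3: choosing $H$.* For each $e\in F$, *mark* at most one of its two corners, so that $(v,e)$ is marked with overall probability $y_{ve}\eta$. This is possible because $a_e\le Z_e$.

For $e\ne e_0$, label $N_e$ with 1 if $e\notin F$, with 2 if $e$ has a marked corner, and with 0 otherwise. By (1), after changing some labels from 2 to 0, the plan of $N_e$ has exactly this label distribution. Sample from it conditionally on the label.

Label $B$ with 1 if $e_0\notin F$, with 0 if $e_0$ has a marked corner, and with 2 otherwise.

In the triangle of $v$, choose sides as follows.

- If an edge $e\in F$ meets $v$ and $(v,e)$ is marked, use only the side opposite $(v,e)$.
- If an edge $e\in F$ meets $v$ and $(v,e)$ is unmarked, use the two sides at $(v,e)$.
- If no edge of $F$ meets $v$, omit one side and use the other two. Let the side opposite $(v,e)$ be omitted under this rule with overall probability $2(y_{ve}-u_e)\eta$.

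The probabilities in the last rule are nonnegative. By (1) they sum to $1-\sum_{e\ni v}Z_e\eta$, which is the probability that the rule applies.

Adding the three rules, the side opposite $(v,e)$ is omitted with probability
$$\left[\left(W+\tfrac12-y_{ve}\right)+(Z_e-y_{ve})+2(y_{ve}-u_e)\right]\eta=\left(2W+\tfrac12\right)\eta .$$
It is therefore used with probability $(3W+\frac12)\eta=\frac12R(W)$, as required.

*Step 4: checking the type.* Let $i$ be the label of $B$, and add $2-i$ edges between its terminals. Regard these edges as a network on $e_0$. Every edge $e$ of $K$, including $e_0$, now carries a multi-subgraph of type 1 if $e\notin F$, of type 2 if $e$ has a marked corner, and of type 0 otherwise.

The chosen triangle sides, together with one edge for each $e\notin F$, form a subdivision of $K-F$ that contains all unmarked corners. This graph is 2-edge connected. It stays so when we replace each $e\notin F$ by its multi-subgraph of type 1. For each $e\in F$ we then attach either a multi-subgraph of type 0 at both terminals, or one of type 2 at the unmarked terminal. Both operations preserve 2-edge connectivity. A strand that is a single vertex merely identifies two corners, which does no harm. Hence $H$ has type $i$.

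Finally, the label of $B$ differs from 1 with probability $Z_{e_0}\eta$, and it is 0 with probability at most $p_{e_0}\eta$. Changing some labels from 2 to 0 completes the plan. □

**Proof of Theorem 3** The functions $g$ and $h$ are nondecreasing and superadditive on the integers, and each increases by 1 when its argument increases by 7. Also $g(s+1)\le g(s)+\frac12$. All of this can be checked on residues modulo 7.

*Triangle-decomposable solutions.* Let $W=g(n-2)$, and choose the root as in Lemma 7. Call a bead *heavy* if it is a theta bead of size at least 7, and *light* otherwise. We prove the following statements for the strands and beads that occur in $x$, working from the inside out. In each statement, $s$ is the size of the network.

(A) Every strand has a $(W+2u,p)$-plan with $u\in\{0,\frac12\}$, for which $a=W+2u-p$ satisfies $a\ge W-g(s-2)$ and $a-u\ge W-g(s)$.

(B) Every inner strand has a $(W,g(s))$-plan.

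(C) Every light bead has a $(W,g(s-2))$-plan.

(D) Every heavy bead has a $(Z,g(s))$-plan for each $Z\in\{W,W+1\}$ with $Z\ge g(s)$.

Statement (A) for the root is what we need. Note that for an inner strand, (A) gives $a\ge W-g(n-9)=1\ge2u$.

Consider first a strand whose beads have sizes $s_i$. If it is inner, then $\sum g(s_i)\le g(s)\le W$. So (B) follows from (C), (D) and Lemma 9 with $Z=W$.

For (A), suppose first that $\ell\ge2$ or that some bead is light. Then each heavy bead has size at most $n-2$, so we may use $Z=W$ for all parts. By superadditivity, their values of $p$ sum to at most $g(s-2)\le W$. Lemma 9 gives (A) with $u=0$.

Otherwise $\ell\le1$ and all beads are heavy. We use $Z=W+1$, that is, $u=\frac12$. The values of $p$ sum to
$$p=\tfrac\ell2+\sum g(s_i)\ \le\ \tfrac\ell2+g(s-\ell)\ \le\ \min\left\{g(s-2)+1,\ g(s)+\tfrac12\right\}.$$
In particular $p\le W+1$, so (D) and Lemma 9 apply. The two bounds on $p$ are the two inequalities in (A).

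Now consider a bead with $2j$ triangles, whose strands have sizes $s_e$. These sizes sum to $s-3j$.

If the bead is heavy, use (A) for both strands, and put $Z_{e_0}=Z$ and $p_{e_0}=g(s)\ge1$. Then $u_e\le\frac12$ and $a_e\ge1$ for all three edges, and
$$\sum a_e\ge g(s)+2W-g(s-7)=2W+1 .$$
Case 1 of Lemma 10 gives (D).

If the bead is light, put $Z_{e_0}=W$ and $p_{e_0}=g(s-2)\le W$. There are three cases.

- Let $j=1$. Then $s\le6$, so one strand has size at most 1 and the other has size at most 3. The first is a vertex or a 1-edge, and has a $(W+2,1)$-plan. The second has a $(W,0)$-plan by (B). The three pairs $(u_e,a_e)$ are $(0,0)$, $(1,W+1)$ and $(0,W)$, so case 1 of Lemma 10 applies.
- Let $j=2$. Use (A) for all five strands. Then
$$\Delta\le W-g(s-2)+g(s-6)\le W,\qquad \sum a_e\ge g(s-2)+5W-g(s-16)=5W+2,$$
so case 2 applies.
- Let $j\ge3$. Use (B) for all strands. Then $\Delta\le W-g(s-2)+g(s-9)=W-1$, so case 3 applies.

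This proves (C) and completes the induction.

*Half-triangle solutions.* Let $W=h(n-2)$. We no longer need the size bound of Lemma 7. Since the triangles are vertex-disjoint, every inner strand either is a single 1-edge or has $\ell\ge2$. The root either has $\ell\ge2$ or consists of one 1-edge and one bead.

If the root is of the latter kind and its bead has a strand with $\ell\ge2$, reroot at that strand. If instead all strands of the bead are single 1-edges, then $n=6j$ and so $j\ge2$. Case 3 of Lemma 10, with all $a_e=W$, then gives the bead a $(W,W)$-plan, and Lemma 9 finishes the proof.

So assume that the root has $\ell\ge2$. Every bead then has size at most $n-2$. We show, from the inside out, that every strand with $\ell\ge2$ has a $(W,h(s-2))$-plan and every bead has a $(W,h(s))$-plan.

For strands this follows from Lemma 9 and superadditivity. Together with the $(W,0)$-plan of a single 1-edge, it gives each strand $N_e$ of a bead a $(W,p_e)$-plan with $p_e\le h(s_e-1)$. For a bead, put $Z_{e_0}=W$ and $p_{e_0}=h(s)$.

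- If $j=1$ and both strands have $\ell\ge2$, then $\sum a_e\ge h(s)+2W-h(s-7)=2W+1$. Case 1 of Lemma 10 applies.
- If $j=1$ and one strand is a single 1-edge, give that strand its $(W+2,1)$-plan instead. Then $\sum a_e\ge h(s)+(W+1)+(W-h(s))$, and case 1 applies again.
- If $j\ge2$, then $\sum_{e\ne e_0}p_e\le h(s-6j+1)\le h(s)-1$. Hence $\Delta\le W-1$, and case 3 applies.

Thus the root has a plan. □

## 4 Results

Let $\alpha^{ht}_n$ be the supremum of the ratios of cost functions on $K_n$ that are optimized at a half-triangle solution. Define $\alpha^{td}_n$ in the same way for triangle-decomposable solutions. If $\rho x$ dominates a convex combination of solutions of 2EC, then one of those solutions costs at most $\rho\,cx$. Theorems 2 and 3 therefore give matching bounds.

**Corollary 11** *For every $n\ge10$,*
$$\alpha^{ht}_n=R(h(n-2))\qquad\text{and}\qquad\alpha^{td}_n=R(g(n-2)).$$
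*In particular, $\alpha2EC_n>\alpha_n^{ht}$ for $n=15,22,29,\dots$*

The first values are listed in Table 1. For $n\le14$ they agree with the values computed in [1] over all half-integer extreme points.

Table 1: Exact integrality gaps for the two classes.

| $n$ | $\alpha^{ht}_n$ | $\alpha^{td}_n$ |
|---|---|---|
| 10–14 | 7/6 | 7/6 |
| **15** | 7/6 | **20/17** |
| 16–21 | 13/11 | 13/11 |
| **22** | 13/11 | **32/27** |
| 23–28 | 19/16 | 19/16 |
| **29** | 19/16 | **44/37** |

Combined with those computations, Theorem 2(b) shows that 15 is the least number of vertices at which a half-integer extreme point gives a ratio above $\frac76$. The stall seen in [1] thus ends at the first size that was not computed there.

The new examples improve on the half-triangle values by $\Theta(1/n^2)$. Corollary 11 shows that no larger improvement is possible with triangle-decomposable solutions. In both classes the gap is
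$$\frac65-\frac7{25n}+O\!\left(\frac1{n^2}\right).$$
For $k\ge2$, reaching the ratio $\frac{6k+1}{5k+1}$ in either class takes exactly $7k+2$ vertices.

For unrestricted solutions, Theorem 4 gives $\alpha2EC_n<\alpha2EC$ for every $n$. A single instance with ratio exactly $\frac65$ would therefore already refute Conjecture 1.

Theorem 2 shows that $\alpha2EC_n\ge R(g(n-2))$ for all $n\ge8$, and by [1] equality holds for $n=8,9,10$. For larger $n$ we have proved the matching upper bound only for triangle-decomposable solutions. We close by proposing it in general, as a form of Conjecture 1 for each fixed number of vertices.

**Conjecture 12** *For every $n\ge8$, $\ \alpha2EC_n=R(g(n-2))$.*
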